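# The Gumbel Limit for Multiple Largest Roots: Uniform Bounds, Sharp Growth Conditions and Shared Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global null hypothesis made up of $m$ multivariate hypotheses can be tested by the maximum of $m$ greatest root statistics. Chételat, Narayanan and Wells proved that this maximum is asymptotically Gumbel when the roots are i.i.d., the degrees of freedom are proportional to the dimension $p$, and $m=O(p^{2/3})$. We give an explicit normalization for which the Gumbel approximation has error at most $C/\log m$, for independent roots with arbitrary, possibly unequal, dimensions and degrees of freedom. We also find a necessary and sufficient condition for the original Tracy–Widom normalization to work. In the proportional regime it is $\log m=o(p^{2/5})$, except on a critical curve, where it is $\log m=o(p^{4/7})$. Finally, we remove independence. In the proportional regime the Gumbel limit holds for every design of pairwise comparisons with shared samples when $\log m=o(p)$, and this condition is sharp.

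*AMS subject classifications:* 60G70, 60B20, 62E20, 62H15.

*Key words and phrases:* Greatest root statistic, Gumbel distribution, MANOVA, multiple comparisons, Poisson approximation, Tracy–Widom law.

## 1. Introduction

Let $A\sim W_p(\Sigma,n_1)$ and $B\sim W_p(\Sigma,n_2)$ be independent real Wishart matrices. Throughout, $n_1>p\ge1$ and $n_2\ge1$. The *greatest root* $\theta$ is the largest eigenvalue of $(A+B)^{-1}B$. Its law depends only on the triple $(p,n_1,n_2)$, so we take $\Sigma=I_p$. We work with $T=\operatorname{logit}\theta$, which is the logarithm of the largest eigenvalue of $A^{-1}B$.

Suppose that $m$ hypotheses are tested by such statistics $T_1,\dots,T_m$. The union-intersection test of all of them rejects when $\max_kT_k$ is large. Chételat, Narayanan and Wells (2015) obtained a Gumbel limit for this maximum by adding up $m$ copies of the $O(p^{-2/3})$ error in the Tracy–Widom approximation of Johnstone (2008). This leaves three questions. Is a relation between $m$ and $p$ needed at all? Exactly how far does their normalization remain correct? What happens when the tests share data, as when all pairs among many populations are compared? Theorems 1, 2 and 3 answer these in turn.

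The closest related work concerns the tail of a single largest eigenvalue. Forrester (2012) derived the large deviation form of the Jacobi eigenvalue density, and Ma and Wang (2024) gave tail asymptotics in an ultra-high dimensional regime. For unitary ensembles, Eichelsbacher, Kriecherbauer and Schüler (2016) found precise tails and showed that the Tracy–Widom tail generically stays accurate up to $o(p^{4/15})$ standard units. Our exponent $2/5$ is the counterpart of this range. Baslingker, Basu, Bhattacharjee and Krishnapur (2024) and Baslingker (2026) obtained optimal exponential constants for Hermite and Laguerre ensembles. These results give neither a relative error that is uniform over all triples nor information about roots that share a sample.

Our tail estimate starts from the expected Euler characteristic formula of Kuriki and Takemura (2008); see also Kuriki (2023). We treat the Jacobi polynomial in that formula by the Liouville–Green method, as Johnstone (2008) did, and bound the error uniformly in all parameters. For dependent roots, we show that revealing one of the two Wishart matrices hardly changes the probability of a large root, even when that probability is as small as $e^{-o(p)}$.

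## 2. Tracy–Widom Distribution

Let $F_1$ be the Tracy–Widom distribution function for the orthogonal case, and let $\Lambda(y)=\exp(-e^{-y})$. Put $b_m=F_1^{-1}(1-1/m)$ and $a_m=1/(mF_1'(b_m))$. We use the following facts from Lemmas 1 and 2 of Chételat et al. (2015) and their proofs:

$$
1-F_1(s)\sim\frac{e^{-\frac23s^{3/2}}}{4\sqrt\pi\,s^{3/4}},\qquad b_m\sim\big(\tfrac32\log m\big)^{2/3},\qquad a_m\sim b_m^{-1/2},\qquad m\{1-F_1(b_m+a_my)\}\to e^{-y}.\tag{2.1}
$$

For a triple $(p,n_1,n_2)$, set

$$
n=n_1+n_2,\quad N=\min(p,n_2),\quad \beta_0=|n_2-p|,\quad\beta_1=n_1-p,\quad \nu=\min(N,\beta_1),
$$

and $\kappa=n-1$, $\kappa_1=N-\frac12$, $\kappa_2=\max(p,n_2)-\frac12$. Define $\gamma,\phi\in(0,\pi)$ by $\sin^2(\gamma/2)=\kappa_1/\kappa$ and $\sin^2(\phi/2)=\kappa_2/\kappa$. Let

$$
x_\pm=\sin^2\frac{\phi\pm\gamma}2,\qquad\Delta=x_+-x_-,\qquad\mu=\operatorname{logit}x_+,\qquad\sigma^{-3}=\tfrac14\kappa^2\Delta\,x_+(1-x_+).
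$$

Then $\mu$ and $\sigma$ are Johnstone's centering and scaling constants. (The displayed angles in Chételat et al. have $n_1$ and $n_2$ interchanged.) Elementary trigonometry gives

$$
\kappa^2x_+x_-=\beta_0^2,\qquad\kappa^2(1-x_+)(1-x_-)=\beta_1^2,\qquad \Pi:=\prod_{i=1}^2\kappa_i(\kappa_i+\beta_1)=\Big(\frac{\kappa^2\Delta}4\Big)^2.\tag{2.2}
$$

The *proportional regime* means that, for a fixed $\delta>0$,

$$
(1+\delta)p\le n_1\le p/\delta,\qquad\delta p\le n_2\le p/\delta.\tag{2.3}
$$

In this regime $\nu\asymp p$. The theorem of Chételat et al. says that, for i.i.d. roots in this regime with $m\to\infty$ and $m=O(p^{2/3})$,

$$
Y_m:=\frac{\max_{k\le m}(T_k-\mu)/\sigma-b_m}{a_m}\ \Rightarrow\ \Lambda .
$$

## 3. Main Result

For $t>\mu$ write $x=e^t/(1+e^t)$, and define

$$
R(t)=\frac\kappa2\sqrt{(x-x_+)(x-x_-)},\qquad I(t)=\int_\mu^tR(t')\,dt'.
$$

The substitution $w=\sqrt{(x-x_+)/(x-x_-)}$ and (2.2) give the closed form

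$$
I=\beta_0\operatorname{artanh}\Big(w\sqrt{\tfrac{x_-}{x_+}}\Big)+\beta_1\operatorname{artanh}\Big(w\sqrt{\tfrac{1-x_-}{1-x_+}}\Big)-\kappa\operatorname{artanh}w.\tag{3.1}
$$

Our normalization is the function

$$
H(t)=I+\log\frac{R^{1/2}(R+\frac12)}{K\sqrt{x(1-x)}},\qquad
K=\sqrt{\frac{\beta_1}2}\,\frac{(2\beta_1)^{\beta_1}}{\beta_1!}\prod_{i=1}^2\frac{\Gamma\big(\frac{\kappa_i+\beta_1}2+\frac34\big)\,\kappa_i^{\kappa_i/2}}{\Gamma\big(\frac{\kappa_i}2+\frac14\big)\,(\kappa_i+\beta_1)^{(\kappa_i+\beta_1)/2}},
$$

with $H(t)=-\infty$ for $t\le\mu$. We write $H_k$ for the function attached to the triple of $T_k$.

**Theorem 1.** *There are absolute constants $C$ and $m_0$ such that, for all $m\ge m_0$ and all independent $T_1,\dots,T_m$, each with its own triple,*

$$
\sup_y\Big|P\Big(\max_{k\le m}H_k(T_k)-\log m\le y\Big)-\Lambda(y)\Big|\le\frac C{\log m}.\tag{3.2}
$$

*If the triples coincide, then $H(t)=\log m$ has a unique solution $t_m$, and*

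$$
\sup_y\Big|P\Big(\big(R(t_m)+\tfrac12\big)\big(\max_{k\le m}T_k-t_m\big)\le y\Big)-\Lambda(y)\Big|\le\frac C{\log m}.\tag{3.3}
$$

No affine normalization has a better uniform rate than (3.3). Indeed, $T$ is asymptotically normal when $p=1$ and $n_1=n_2\to\infty$, and $1/\log m$ is the optimal rate for normal maxima (Hall, 1979).

For the next theorem, put

$$
\chi=\frac{x_+(1-x_+)}\Delta,\qquad c_1=\frac{\chi+\frac12-x_+}{1+\chi},\qquad D_m=I(\mu+\sigma b_m)-\tfrac23b_m^{3/2}.
$$

**Theorem 2.** *Let $T_1,\dots,T_m$ be i.i.d., let $m\to\infty$, and let the triple vary in any manner. Then $Y_m\Rightarrow\Lambda$ if and only if $\log m=o(\nu)$ and $D_m\to0$. In particular:*

*(a) The condition $\log m=o(\nu^{2/5})$ is always sufficient. It is necessary if $\liminf|c_1|>0$.*

*(b) If $\nu\to\infty$ and $c_1=o(\nu^{-2/7})$, then $\log m=o(\nu^{4/7})$ is necessary and sufficient.*

*Moreover, if $\log m=o(\nu)$ and $D_m\to D\in[-\infty,\infty]$, then $P(Y_m\le y)\to\Lambda(y+D)$.*

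**Theorem 3.** *Let $W_0,W_1,\dots$ be independent, with $W_i\sim W_p(\Sigma_i,f_i)$. Take any $m$ distinct ordered pairs $(i_k,j_k)$ with $i_k\ne j_k$ and $\Sigma_{i_k}=\Sigma_{j_k}$. Let $T_k$ be computed from $(A,B)=(W_{i_k},W_{j_k})$, and suppose that every triple satisfies (2.3). Let $p,m\to\infty$.*

*(a) If $\log m=o(p)$, then $\max_kH_k(T_k)-\log m\Rightarrow\Lambda$. If also the triples coincide, then*

$$
\sup_t\big|P(\max_kT_k\le t)-P(T_1\le t)^m\big|\to0,
$$

*so in this range Theorem 2 holds without independence.*

*(b) For the pairs $(0,1),\dots,(0,m)$ with a common triple, the conclusions of (a) hold only if $\log m=o(p)$.*

The proofs rest on five lemmas. Write $Q(t)=P(T>t)$. Constants are absolute in Lemmas 1–3 and in the proofs of Theorems 1 and 2. Elsewhere they may depend on $\delta$.

**Lemma 1.** *Let $\theta_1>\dots>\theta_N$ be the nonzero eigenvalues of $(A+B)^{-1}B$.*

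*(i) In the coordinatewise stochastic order, the law of $(\theta_2,\dots,\theta_N)$ given $\theta_1=x$ increases with $x$. It is dominated by the unconditional law of $(\theta_1,\dots,\theta_{N-1})$.*

*(ii) $P(\theta_1>x,\ \theta_N<x')\le P(\theta_1>x)\,P(\theta_N<x')$.*

*Proof.* The law $\mathcal J_N$ of the roots has density proportional to

$$
\prod_ix_i^{(\beta_0-1)/2}(1-x_i)^{(\beta_1-1)/2}\prod_{i<j}|x_i-x_j|\tag{3.4}
$$

on the lattice $1>x_1>\dots>x_N>0$ (Muirhead, 1982). This density is log-supermodular, as Dykstra and Hewett (1978) observed for Wishart roots. It remains so after multiplication by functions of single coordinates. By the FKG inequality (Karlin and Rinott, 1980), increasing functions are positively correlated under such a law. This proves (ii). It also shows that an increasing weight makes the law stochastically larger, and a decreasing weight makes it smaller.

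Given $\theta_1=x$, the other roots have law $\mathcal J_{N-1}$, with the same exponents, weighted by the decreasing function $\prod(x-x_i)_+$. Given $\theta_N=x$, they have law $\mathcal J_{N-1}$ weighted by the increasing function $\prod(x_i-x)_+$. Thus $\mathcal J_{N-1}$ lies between the two laws in (i). Monotonicity in $x$ follows because, for $x<x'$, the ratio $(x-y)_+/(x'-y)$ decreases in $y<x'$. ∎

**Lemma 2.** *Put $\varepsilon=\sigma(1+\chi)$ and $\omega(t)=x(1-x)/(x-x_+)$. Write $t=\mu+\sigma s$ with $s>0$.*

*(i) $\varepsilon\asymp\nu^{-2/3}$. In particular, $\sigma\le\varepsilon\le C$.*

*(ii) The function $\omega$ decreases, and*

$$
\frac{1-x}{1-x_+}\le\omega,\qquad\frac\omega2\le\frac{R'}R\le\omega,\qquad\frac\omega R\le\frac2I,\qquad H'=\big(R+\tfrac12\big)\{1+O(1/I)\}.
$$

*(iii) We have*

$$
H=I+\log\big\{4\sqrt\pi\,(\sigma R)^{1/2}(\sigma R+\sigma/2)\big\}+O(\sigma s+1/\nu).\tag{3.5}
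$$

*Also $H\le C(1+I)$, and $H=I+O(s)$ for $s\ge1$.*

*(iv) Define $r$ by $\sigma^2R^2=s\,r(\varepsilon s)$. For $v\le1$,*

$$
r(v)=1+c_1v+c_2v^2+O(v^3),\qquad\text{where }-C\le c_2\le c_1^2-\tfrac1{13}.
$$

*(v) Suppose that, along a sequence of triples and numbers $v>0$, both $r(v)\to1$ and $\int_0^1\sqrt{w\,r(vw)}\,dw\to\frac23$. Then $v\to0$.*

*Proof.* (i) Let $\vartheta=\pi-\phi-\gamma>0$. Since $\gamma\le\phi$,

$$
x_+\asymp\phi^2,\quad1-x_+\asymp\vartheta^2,\quad\Delta=\sin\phi\sin\gamma\asymp\phi\gamma(\gamma+\vartheta),\quad N\asymp\kappa\gamma^2,\quad\beta_1\asymp\kappa\vartheta(\gamma+\vartheta).
$$

If $\vartheta\ge\gamma$, then $\chi\asymp\phi\vartheta/\gamma\ge\pi/3$, and $\varepsilon^{-3}\asymp\kappa^2\gamma^4\asymp\nu^2$. If $\vartheta<\gamma$, then $\phi\asymp1$ and $\chi\le C$, and $\varepsilon^{-3}\asymp\kappa^2\gamma^2\vartheta^2\asymp\nu^2$.

(ii) With $u=t-\mu$ we have $\omega=(1-x)/\{(1-x_+)(1-e^{-u})\}$, which gives the first two claims. Next, $R'/R=(\omega+\omega_-)/2$, where $0<\omega_-=x(1-x)/(x-x_-)\le\omega$. Hence $I(t)\le\int_\mu^t2R'/\omega\le2R(t)/\omega(t)$. Finally,

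$$
H'=R+\tfrac12-(1-x)+\frac{R'}{2R}+\frac{R'}{R+1/2}=R+\tfrac12+O(\omega).
$$

(iii) Stirling's formula gives $K=\Pi^{1/4}e^{O(1/\nu)}/(4\sqrt\pi)$, and (2.2) gives $\Pi^{1/4}\sqrt{x_+(1-x_+)}=\sigma^{-3/2}$. Since $\log\{x(1-x)\}$ is 1-Lipschitz in $t$, (3.5) follows. Direct substitution shows that

$$
\sigma^3R^2=q(u):=\eta(u)\{1+\chi\eta(u)\},\qquad\eta(u)=\frac{e^u-1}{1+x_+(e^u-1)}.
$$

Now $1-e^{-u}\le\eta(u)\le ue^u$. Therefore $\sigma^2R^2\le s(1+\varepsilon s)e^{2\sigma s}$ for all $s$, and $\sigma R\ge c$ for $s\ge1$. By (3.5), $H\le I+C(1+s)$ for all $s$, and $H=I+O(s)$ for $s\ge1$. The lower bound on $\sigma R$ also gives $I\ge c(s-1)$, so $H\le C(1+I)$.

(iv) We have $r(v)=q(u)/u$ with $u=v/(1+\chi)$. Put $\bar x=x_+-\frac12$. Then $\eta(u)=u-\bar xu^2+(\bar x^2-\frac1{12})u^3+O(u^4)$, which yields the expansion with

$$
c_2=c_1^2-\frac{\chi^2+1/12}{(1+\chi)^2}.
$$

The last fraction is at least $1/13$ by the Cauchy–Schwarz inequality.

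(v) The derivative $q'$ is a positive multiple of $x(1-x)(2x-x_+-x_-)$. This cubic has one critical point between its two largest zeros, so $q''$ changes sign at most once, from positive to negative. The same holds for $uq'(u)-q(u)=\int_0^uyq''(y)\,dy$. Thus $r$ is unimodal, and $r(vw)\ge\min(1,r(v))$ for $0<w<1$. The hypotheses now imply that, along a subsequence, $r(vw)\to1$ for almost every $w$.

If $v$ had a finite positive limit, (iv) would force $c_1\to0$ and $c_2\to0$, which is impossible. Suppose instead that $v\to\infty$, and let $u=v/(1+\chi)$. Along a further subsequence, one of three cases occurs.

- If $u$ is bounded, then $r(v)\ge c(1+\chi u)\to\infty$.
- If $u\to\infty$ and $x_+\le e^{-u/4}$, then $\eta(u)\ge ce^{u/4}$, so again $r(v)\to\infty$.
- If $u\to\infty$ and $x_+>e^{-u/4}$, then $\eta(uw)\sim1/x_+$ for $\frac12\le w\le1$, so $r(vw)\sim r(v)/w\to1/w$.

Each case is a contradiction. ∎

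**Lemma 3.** *There is an absolute constant $h_0$ such that $\{H\ge h_0\}$ is a half-line, which $H$ maps increasingly onto $[h_0,\infty)$. On this half-line $I\ge cH$, and*

$$
Q(t)=e^{-H(t)}\{1+O(1/H(t))\}.
$$

*Proof.* All claims but the last follow from Lemma 2(ii) and (iii). Following Kuriki and Takemura (2008), consider

$$
G(t)=\sum_j(-1)^{j-1}P(\theta_j>x).
$$

Lemma 1(i) gives $P(\theta_2>x)\le Q(t)^2$, so

$$
Q-Q^2\le G\le Q.\tag{3.6}
$$

The alternating signs remove the absolute values from those factors of (3.4) that involve the marked root. By Aomoto (1987), the mean of $\prod_i(x-x_i)$ under $\mathcal J_{N-1}$ is the monic orthogonal polynomial $P_{N-1}$ for the weight $x^{\beta_0}(1-x)^{\beta_1}$ on $(0,1)$. Hence

$$
-G'(t)=\text{const}\cdot\sqrt{x(1-x)}\,\psi(t),\qquad\psi(t)=x^{\beta_0/2}(1-x)^{\beta_1/2}P_{N-1}(x).
$$

By (2.2), $4R^2=\beta_0^2(1-x)+\beta_1^2x-\kappa^2x(1-x)$. Since $\kappa=2N+\beta_0+\beta_1-1$, the Jacobi differential equation in the variable $t$ reads

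$$
\psi''=\{R^2+\tfrac14x(1-x)\}\psi .
$$

The Liouville–Green theorem (Olver, 1974, Chapter 6, Theorem 2.1) provides a solution $R^{-1/2}e^{-I}(1+\rho)$ with $|\rho|\le e^{\mathcal V/2}-1$, where

$$
\mathcal V(t)=\int_t^\infty\Big|R^{-1/2}(R^{-1/2})''-\frac{x(1-x)}{4R}\Big| .
$$

We have $\omega'=(1-2x)\omega-\omega^2$, and likewise for $\omega_-$. So the integrand is at most $C(\omega+\omega^2)/R\le C(1+\omega)R'/R^2$. Also,

$$
1-\frac R{R(\infty)}\le1-\frac{R^2}{R(\infty)^2}\le2\,\frac{1-x}{1-x_+}\le2\min(1,\omega).
$$

Because $\omega$ decreases, we obtain the uniform bound

$$
\mathcal V\le C\,\frac{1+\omega}R\Big(1-\frac R{R(\infty)}\Big)\le C\,\frac\omega R\le\frac CI.
$$

The coefficient of the differential equation is positive, so the solutions that vanish at infinity form a one-dimensional space. This space contains $\psi$. Consequently, for some constant $K'$ and all $t$ with $I\ge1$,

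$$
-G'=K'\sqrt{x(1-x)}\,R^{-1/2}e^{-I}\{1+O(1/I)\}.\tag{3.7}
$$

We identify $K'$ by letting $x\to1$. By Selberg's formula, the integral of (3.4) over $(0,1)^N$ is

$$
Z_N(\beta_0,\beta_1)=\prod_{j=0}^{N-1}\frac{\Gamma(\frac{\beta_0+1+j}2)\Gamma(\frac{\beta_1+1+j}2)\Gamma(\frac{j+3}2)}{\Gamma(\frac{\beta_0+\beta_1+N+1+j}2)\Gamma(\frac32)}.
$$

It follows that

$$
\frac{-G'}{(1-x)^{(\beta_1+1)/2}}\to\frac{NZ_{N-1}(\beta_0,\beta_1+2)}{Z_N(\beta_0,\beta_1)}=\frac{2^{\beta_1}}{\beta_1!}\prod_{i=1}^2\frac{\Gamma(\frac{\kappa_i+\beta_1}2+\frac34)}{\Gamma(\frac{\kappa_i}2+\frac14)}.
$$

Up to $o(1)$, the three inverse hyperbolic tangents in (3.1) equal

$$
\frac14\log\frac{\kappa_2(\kappa_1+\beta_1)}{\kappa_1(\kappa_2+\beta_1)},\qquad\frac12\log\frac{\beta_1^2}{(1-x)\sqrt\Pi},\qquad\frac14\log\frac{(\kappa_1+\beta_1)(\kappa_2+\beta_1)}{\kappa_1\kappa_2}.
$$

Thus $e^I(1-x)^{\beta_1/2}\to\beta_1^{\beta_1}\prod_i\kappa_i^{\kappa_i/2}(\kappa_i+\beta_1)^{-(\kappa_i+\beta_1)/2}$. Since $R\to\beta_1/2$, we get $K'=K$.

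By Lemma 2(ii), (3.7) now says that $-G'=H'e^{-H}\{1+O(1/I)\}$ on the half-line. Integration gives $G=e^{-H}\{1+O(1/H)\}$. For large $h_0$ we have $G<1/4$ there, so (3.6) and continuity force $Q<1/2$. Then (3.6) gives $Q=G\{1+O(G)\}$. ∎

The last two lemmas assume (2.3) and that $p$ is large. Let $W$ be either $B$ or $A$, with $f$ degrees of freedom and rank $J=\min(f,p)$. Upper signs refer to $B$ and lower signs to $A$. List the nonzero eigenvalues $\ell_1,\dots,\ell_J$ of $W$ in decreasing order for $B$ and in increasing order for $A$. Let $o_j$ be the corresponding unit eigenvectors. Choose $\mathbf v\ne0$ with $B\mathbf v=e^TA\mathbf v$, and put

$$
\xi_j=\frac{(o_j^\top\mathbf v)^2}{\mathbf v^\top W\mathbf v},\qquad\bar\xi_j=\frac1j\sum_{i\le j}\xi_i,\qquad\Psi=\Big(\|W\|\sum_{j\le J}\bar\xi_j^{\,2}\Big)^{1/2}.
$$

First order perturbation theory gives $\partial T/\partial\ell_j=\pm\xi_j$.

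Let $\ell_0=(\sqrt f\pm\sqrt p)^2$ and $z=\ell_0\pm\sqrt p$. We use eigenvalue rigidity and the Marchenko–Pastur law outside the spectrum (Bloemendal et al., 2014, Theorems 2.10 and 2.5 and Remark 2.7) in the following form. With probability $1-O(p^{-4})$,

$$
|\ell_j-\ell_0|\le p^{2/5}+Cp^{1/3}j^{2/3}\quad\text{and}\quad\ell_j\ge cp\qquad(1\le j\le J/2),\tag{3.8}
$$

$$
\operatorname{tr}(z-W)^{-1}=\pm\frac{\sqrt p}{\sqrt f\pm\sqrt p}+o(1).\tag{3.9}
$$

**Lemma 4.** *There is $\epsilon_0>0$ such that $E[\Psi\mid T=t]\le C/p$ whenever $\mu\le t\le\mu+2\epsilon_0$ and $Q(t)\le\frac12$.*

*Proof.* The idea is that a small spike in the direction $W\mathbf v$ is subcritical in the sense of Baik, Ben Arous and Péché (2005), even after conditioning on $T$. This limits the weight that $\mathbf v$ can place on the edge eigenvectors of $W$.

*Step 1: a rank one perturbation.* The matrix $S=A+B$ is independent of $S^{-1/2}BS^{-1/2}=O\operatorname{diag}(\theta_i)O^\top$, where $\theta_i=0$ for $i>N$. Put $V=O^\top S^{1/2}$. Then $W=V^\top\operatorname{diag}(d_i)V$, with $d_i=\theta_i$ for $B$ and $d_i=1-\theta_i$ for $A$. We may take $\mathbf v=V^{-1}e_1$. In the stated range $d_1\ge c$, so

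$$
\sum_j\xi_j\le|\mathbf v|^2/d_1\le C\|S^{-1}\|.\tag{3.10}
$$

For a small constant $\epsilon_1>0$, replace $d_1$ by $d_1^*=(1\pm\epsilon_1)d_1$. This turns $W$ into

$$
W^*=W\pm\epsilon_1\frac{W\mathbf v\mathbf v^\top W}{\mathbf v^\top W\mathbf v}.
$$

Let $\ell^*$ be the largest eigenvalue of $W^*$ if $W=B$, and the smallest if $W=A$. The Rayleigh quotient of $W^*$ at the projection of $W\mathbf v$ onto $\operatorname{span}(o_1,\dots,o_j)$ gives

$$
\epsilon_1\sum_{i\le j}\ell_i^2\xi_i\le\pm(\ell^*-\ell_j).\tag{3.11}
$$

The matrix $VV^\top\sim W_p(I_p,n)$ is independent of the roots. Given the roots, the nonzero eigenvalues of $W$ are therefore distributed as those of $\sum_id_i\zeta_i\zeta_i^\top$, where the $\zeta_i$ are i.i.d. $N_n(0,I_n)$. The same holds for $W^*$, with $d_1^*$ in place of $d_1$.

*Step 2: the eigenvalues $\ell_j$.* Let $\Omega_1$ be the event that $\pm(\ell_0-\ell_j)\le p^{2/5}+Cp^{1/3}j^{2/3}$ for all $j\le J/2$. If $W=B$, require also that $\ell_j\ge cp$ for these $j$. By Step 1, the conditional probability of $\Omega_1$ given the roots increases in each root. Lemma 1(i) and (3.8) yield

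$$
P(\Omega_1^c\mid T=t)\le P(\Omega_1^c\mid T\le t)\le2P(\Omega_1^c)=O(p^{-4}).
$$

*Step 3: the eigenvalue $\ell^*$.* Let $\Omega_2=\{\pm(\ell^*-z)\le0\}$. We show that $P(\Omega_2^c\mid T=t)=O(p^{-4})$.

Let $(\tilde d_i)$ be an unconditioned copy of $(d_i)$. By Lemma 1(i), replacing $(d_2,\dots,d_p)$ by $(\tilde d_1,\dots,\tilde d_{p-1})$ can only increase the probability of $\Omega_2^c$. So it suffices to consider

$$
M+d_1^*\zeta_1\zeta_1^\top,\qquad M=\sum_{i<p}\tilde d_i\,\zeta_{i+1}\zeta_{i+1}^\top .
$$

Adding one more positive semidefinite term of rank at most one to $M$ produces the nonzero spectrum of an unconditioned $W$. By interlacing, (3.8) and (3.9), the following holds with probability $1-O(p^{-4})$. The spectrum of $M$ is at distance at least $\sqrt p/2$ from $z$. Its nonzero part lies below $z$ for $B$ and above $z$ for $A$. Moreover, $\operatorname{tr}|z-M|^{-1}=O(1)$ and

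$$
\operatorname{tr}(z-M)^{-1}=\frac{n-p}{\ell_0}\pm\frac{\sqrt p}{\sqrt f\pm\sqrt p}+o(1)=\frac{n\pm\sqrt{fp}}{\ell_0}+o(1).
$$

In particular, $\operatorname{tr}(z-M)^{-2}=O(p^{-1/2})$. By Bernstein's inequality, $\zeta_1^\top(z-M)^{-1}\zeta_1=\operatorname{tr}(z-M)^{-1}+o(1)$ with probability $1-O(p^{-4})$.

Put $\tau_1=\arcsin\sqrt{f/n}$ and $\tau_2=\pm\arcsin\sqrt{p/n}$. Then $d_1^*=\sin^2(\tau_1+\tau_2)+O(\epsilon_0+\epsilon_1)+o(1)$. Up to an error of the same form, $1-d_1^*\zeta_1^\top(z-M)^{-1}\zeta_1$ therefore equals

$$
1-\frac{\sin^2(\tau_1+\tau_2)(1+\sin\tau_1\sin\tau_2)}{(\sin\tau_1+\sin\tau_2)^2}=\sin\tau_1\sin\tau_2\,\frac{\sin^2\frac{\tau_1+\tau_2}2}{\cos^2\frac{\tau_1-\tau_2}2}.
$$

The right side is positive for $B$ and negative for $A$, and (2.3) keeps it away from zero. Fix $\epsilon_0,\epsilon_1$ so small that the error does not change this sign.

By the matrix determinant lemma and interlacing, adding $d_1^*\zeta_1\zeta_1^\top$ moves one eigenvalue above $z$ if the sign is negative, and none if it is positive. For $B$, all eigenvalues thus stay below $z$. For $A$, the number above $z$ rises from $p-1$ to $p$. In both cases $\Omega_2$ holds.

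*Step 4: conclusion.* Let $\Omega_3$ be the event that the spectrum of $S$ lies in $[cp,Cp]$. It is independent of $T$ and has probability $1-O(p^{-4})$. On $\Omega_1\cap\Omega_2\cap\Omega_3$ we have $\ell_j\ge cp$ for $j\le J/2$; for $A$, use $\ell_j\ge\ell^*\ge z$. Applying (3.11) for $j\le J/2$ and (3.10) for $j>J/2$, we get

$$
j\bar\xi_j\le Cp^{-2}\big(p^{1/2}+p^{1/3}j^{2/3}\big).
$$

Hence $\sum_j\bar\xi_j^{\,2}\le Cp^{-3}$ and $\Psi\le C/p$ on this event.

In all cases, (3.10) gives $\Psi\le C(\operatorname{tr}S)^{1/2}\operatorname{tr}S^{-1}$. This bound is independent of $T$. Its second moment is $O(p^2)$, because the diagonal entries of $S$ and $S^{-1}$ are $\chi^2_n$ and $1/\chi^2_{n-p+1}$ variables. By the Cauchy–Schwarz inequality, the complementary event contributes $O(1/p)$. ∎

**Lemma 5.** *If $\mu\le t\le\mu+\epsilon_0$ and $Q(t)\le\frac12$, then for both $W=A$ and $W=B$,*

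$$
E\big|P(T>t\mid W)-Q(t)\big|\le C\{Q(t)-Q(t+1/p)\}.
$$

*Proof.* By orthogonal invariance, $h_t=P(T>t\mid W)$ is a symmetric function of $\ell=(\ell_1,\dots,\ell_J)$. The function $1-h_t$ is log-concave in $\ell$, since marginals of log-concave functions are log-concave (Prékopa, 1973):

- For $W=A$, it is the Gaussian measure of a section of the convex set $\{(\ell,X):X^\top X\preceq e^t\operatorname{diag}(\ell)\}$.
- For $W=B$, use the convex set $\{(\ell,A):\operatorname{diag}(\ell,0)\preceq e^tA\}$ and the Wishart density of $A$, which is log-concave because $n_1>p$.

Thus $h_t$ is Schur-convex, and so is the average

$$
\bar h=p\int_t^{t+1/p}h_{t'}\,dt'=E[\varphi(T)\mid W],\qquad\varphi(T)=\min\{1,p(T-t)_+\}.
$$

Since $T$ is Lipschitz in $(\log\ell_j)$, we may differentiate to get $\partial_j\bar h=\pm E[\varphi'(T)\xi_j\mid W]$. With our ordering of the eigenvalues, Schur-convexity says that $|\partial_j\bar h|$ is nonincreasing in $j$. Averaging over $i\le j$ gives

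$$
|\partial_j\bar h|\le E[\varphi'(T)\bar\xi_j\mid W].
$$

Write $W=X^\top X$, where $X$ is a standard Gaussian $f\times p$ matrix. By Minkowski's inequality,

$$
|\nabla_X\bar h|=2\Big(\sum_j\ell_j(\partial_j\bar h)^2\Big)^{1/2}\le2E[\varphi'(T)\Psi\mid W].
$$

This is also the weak gradient. Indeed, for $B$ the function $\bar h$ is Lipschitz in $X$, because $e^{T/2}=\|XA^{-1/2}\|$. For $A$ it is bounded and locally Lipschitz off the rank-deficient matrices, which have codimension at least two.

The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) and Lemma 4 now give

$$
E|\bar h-E\bar h|\le\sqrt{\pi/2}\;E|\nabla_X\bar h|\le C\,P(t<T\le t+1/p).
$$

Since $0\le h_t-\bar h\le h_t-h_{t+1/p}$, the lemma follows. ∎

We turn to the theorems, writing $L=\log m$.

*Proof of Theorem 1.* For $y\ge-L/2$, Lemma 3 gives $P(H_k(T_k)>L+y)=m^{-1}e^{-y}\{1+O(1/L)\}$. These probabilities are $O(m^{-1/2})$. By independence,

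$$
P\big(\max_kH_k(T_k)\le L+y\big)=\exp\big[-e^{-y}\{1+O(1/L)\}\big]=\Lambda(y)+O(1/L).\tag{3.12}
$$

Monotonicity covers $y<-L/2$, which proves (3.2). For a common triple it follows that

$$
P(\max_kT_k\le t)=\Lambda(H(t)-L)+O(1/L)\quad\text{uniformly in }t.\tag{3.13}
$$

For $|y|\le\log L$, define $t(y)$ by $H(t(y))=L+y$, and let $\lambda(y)=R(t(y))+\frac12$. Lemma 2(ii) and $I\ge cL$ give

$$
t'(y)=\frac{1+O(1/L)}{\lambda(y)},\qquad\frac{\lambda'(y)}{\lambda(y)}=O(\omega/R)=O(1/L).
$$

Hence $\Phi(y):=\lambda(0)\{t(y)-t_m\}=y+O((1+y^2)/L)$. As $\Lambda'$ decays at least exponentially, $\Lambda(\Phi(y))=\Lambda(y)+O(1/L)$. Together with (3.13), this proves (3.3) on the range of $\Phi$. Outside that range use monotonicity, since $\Lambda(-\log L)$ and $1-\Lambda(\log L)$ are at most $1/L$. ∎

*Proof of Theorem 2.* Let $s_y=b_m+a_my$. By (3.13), $Y_m\Rightarrow\Lambda$ if and only if

$$
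H(\mu+\sigma s_y)-L\to y\quad\text{for every }y.\tag{3.14}
$$

Assume (3.14). The mean value theorem gives a point $s\in[s_0,s_1]$ at which $\sigma a_mH'\to1$ and $H=L+O(1)$. By Lemma 2(ii) and (2.1), $\sigma R\sim\sqrt s$ there, that is, $r(\varepsilon s)\to1$. By Lemma 2(iii),

$$
s^{3/2}\int_0^1\sqrt{w\,r(\varepsilon sw)}\,dw=I=L+O(s)\sim\tfrac23s^{3/2}.
$$

Lemma 2(v) yields $\varepsilon s\to0$. Since $\varepsilon s\asymp(L/\nu)^{2/3}$, the condition $L=o(\nu)$ is necessary.

Now assume $L=o(\nu)$, so that $v=\varepsilon b_m\to0$. By (3.5), Lemma 2(iv) and (2.1),

$$
H(\mu+\sigma s_y)=-\log\{1-F_1(s_y)\}+\big[I(\mu+\sigma s_y)-\tfrac23s_y^{3/2}\big]+o(1).
$$

Between $b_m$ and $s_y$, the bracket has derivative $\sqrt s\,(\sqrt{r(\varepsilon s)}-1)=o(1/a_m)$ with respect to $s$. Therefore

$$
H(\mu+\sigma s_y)-L=y+D_m+o(1).
$$

This proves the criterion and the last assertion of the theorem. By Lemma 2(iv),

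$$
D_m=b_m^{3/2}\Big\{\frac{c_1}5\,v+\frac{4c_2-c_1^2}{28}\,v^2+O(v^3)\Big\},\qquad b_m^{3/2}\asymp L,\quad v\asymp(L/\nu)^{2/3}.\tag{3.15}
$$

Thus $|D_m|\le CL^{5/3}\nu^{-2/3}$, with a matching lower bound if $\liminf|c_1|>0$. This gives (a). In case (b), put $\varrho=L/\nu^{4/7}$. The first term of (3.15) is $o(\varrho^{5/3})$. The rest is negative and of exact order $\varrho^{7/3}$, because $c_2\le-\frac1{13}+o(1)$. So $D_m\to0$ if and only if $\varrho\to0$. ∎

*Proof of Theorem 3.* Transforming the matrices in each connected component of the design, we may take every $\Sigma_i=I_p$. Under (2.3),

$$
R(\mu+u)\asymp p\min(1,\sqrt u),\qquad I(\mu+u)\asymp p\min(u,u^{3/2}),\qquad\sigma\asymp p^{-2/3}.
$$

Fix $y$, and let $t=\mu+u$ solve $H(t)=L+y$. Then $I\to\infty$ and $u/\sigma=o(I)$, so $I\sim L$ by Lemma 2(iii). Lemmas 2(ii) and 3 show that, uniformly over the triples,

$$
\begin{aligned}
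&u\to0\ \text{ and }\ Q(t+1/p)/Q(t)\to1&&\text{if }L=o(p),\\
&\limsup\,Q(t+1/p)/Q(t)<1&&\text{if }\liminf L/p>0.
\end{aligned}\tag{3.16}
$$

(a) Let $\mathcal A_k=\{H_k(T_k)>L+y\}$ and $Q_k=P(\mathcal A_k)\sim e^{-y}/m$. For $i\in\{i_k,j_k\}$, put $h_{k,i}=P(\mathcal A_k\mid W_i)$. Lemma 5 and (3.16) give $E|h_{k,i}-Q_k|=o(1/m)$, uniformly in $k$. Define

$$
\mathcal B_k=\mathcal A_k\cap\{h_{k,i_k}\le2Q_k\}\cap\{h_{k,j_k}\le2Q_k\}.
$$

Then $P(\mathcal A_k\setminus\mathcal B_k)\le2\sum_iE|h_{k,i}-Q_k|=o(1/m)$, so we may replace every $\mathcal A_k$ by $\mathcal B_k$. Furthermore,

$$
P(\mathcal B_k\mid W_i)\le2Q_k,\qquad E|P(\mathcal B_k\mid W_i)-Q_k|=o(1/m).\tag{3.17}
$$

If pairs $k$ and $l$ share exactly one index $i$, conditioning on $W_i$ gives

$$
P(\mathcal B_k\cap\mathcal B_l)\le4Q_kQ_l.\tag{3.18}
$$

If they share both indices, one pair is the reverse of the other. Then $N=p$, and $T_l=-\operatorname{logit}\theta_p$ in terms of the roots of pair $k$. So (3.18) follows from Lemma 1(ii).

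Call an index *heavy* if it occurs in more than $m^{3/4}$ pairs, and *light* otherwise. There are at most $2m^{1/4}$ heavy indices. We discard the at most $4m^{1/2}$ pairs with two heavy indices, at a cost $O(m^{-1/2})$ in probability. Let $\mathcal F$ be generated by the matrices with heavy indices, and put $\pi_k=P(\mathcal B_k\mid\mathcal F)$ for the remaining pairs. By (3.17), $\pi_k\le2Q_k$ and $\sum_k\pi_k\to e^{-y}$ in $L^1$.

Write $l\sim k$ if the two pairs share a light index. Each $k$ has at most $2m^{3/4}$ such neighbours. Given $\mathcal F$, the event $\mathcal B_k$ is independent of the family of its non-neighbours. The Chen–Stein bound (Arratia, Goldstein and Gordon, 1989, Theorem 1) gives

$$
\Big|P\Big(\bigcap_k\mathcal B_k^c\,\Big|\,\mathcal F\Big)-e^{-\sum_k\pi_k}\Big|\le\sum_k\sum_{l\sim k}\pi_k\pi_l+\sum_k\sum_{l\sim k,\,l\ne k}P(\mathcal B_k\cap\mathcal B_l\mid\mathcal F).
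$$

By (3.18), the right side has expectation $O(m^{-1/4})$. Hence $P(\bigcap_k\mathcal A_k^c)\to\Lambda(y)$. The convergence is uniform in $y$ because $\Lambda$ is continuous. Comparison with (3.13) proves the second assertion.

(b) Suppose that $L\ge cp$ along a subsequence, and that either conclusion of (a) holds. Take $t=t_m$, $A=W_0$ and $h(A)=P(T_1>t\mid A)$. Then $E[mh]\to1$, and

$$
Ee^{-mh}=E(1-h)^m+o(1)=P(\max_kT_k\le t)+o(1)\to e^{-1}.
$$

The function $y\mapsto e^{-y}-e^{-1}+e^{-1}(y-1)$ is convex, nonnegative, and vanishes only at $y=1$. Its expectation at $mh$ tends to zero. Hence $mh(A)\to1$ in probability.

Multiply the variance of the $n_1p$ Gaussian variables that generate $A$ by $e^{1/p}$. The likelihood ratio has second moment $\{1-(e^{1/p}-1)^2\}^{-n_1p/2}=O(1)$. It follows that $mh(e^{1/p}A)\to1$ in probability as well. But $Eh(e^{1/p}A)=Q(t+1/p)$, so Fatou's lemma gives $\liminf mQ(t+1/p)\ge1$. This contradicts (3.16). ∎

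### 3.1 Approximate $\alpha$ level test

Reject the global null hypothesis when

$$
\max_{k\le m}H_k(T_k)>\log m-\log\{-\log(1-\alpha)\}.\tag{3.19}
$$

The test needs only elementary functions and the gamma function. For independent roots, (3.12) shows that its size is $\alpha\{1+O(1/\log m)\}$, uniformly in all triples and in $0<\alpha\le\frac12$. For shared samples, its size tends to $\alpha$ under the conditions of Theorem 3(a).

## 4. Examples

### 4.1 Equality of Covariance Matrices

Consider balanced comparisons with $n_1=n_2\sim\lambda p$, where $\lambda>1$. The samples may form disjoint pairs, share one control, or be compared in all possible pairs. Here $\phi=\pi/2$, and

$$
(1+\chi)c_1=\frac{3\cos^2\gamma-2}{4\sin\gamma},\qquad\cos\gamma\to1-\frac1\lambda.
$$

The limit of $c_1$ changes sign at $\lambda=3+\sqrt6$. By Theorems 2 and 3, the test based on $Y_m$ has asymptotic size $\alpha$ if $\log m=o(p^{2/5})$.

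In the range $p^{2/5}\ll\log m\ll p$, (3.15) shows that its size tends to $1$ when $\lambda<3+\sqrt6$, and to $0$ when $\lambda>3+\sqrt6$. If $n_1=n_2=(3+\sqrt6)p+o(p^{5/7})$, it remains valid for $\log m=o(p^{4/7})$. The test (3.19) has asymptotic size $\alpha$ in all of these cases.

### 4.2 MANOVA

In a one-way layout with $g$ groups, $n_2=g-1$ and so $\nu\le g-1$. If $g$ stays bounded, Theorem 2 shows that $Y_m$ never converges to $\Lambda$ for independent batches, however fast $p$ grows. Theorem 1 still applies. It also allows the batches to differ in dimension, number of groups and sample size.

## 5. Discussion

The maximum of independent greatest roots is approximately Gumbel as soon as there are many of them. Growth conditions arise from two other sources. Replacing the true tail by the Tracy–Widom tail generically requires $\log m=o(\nu^{2/5})$. Allowing arbitrary sharing of samples requires $\log m=o(p)$.

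All results assume Gaussian data, and we have not evaluated the constant in Theorem 1. Theorem 3 is restricted to the proportional regime and gives no rate. The limit law for a common control sample when $\log m\asymp p$ is not determined here.
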